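# How Much Does the PSI Manifold Accelerate Training? Sharp Lower Bounds for Euclidean Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss of a network with batch normalization is unchanged when the weights of any neuron are multiplied by a positive number. Yi (2021) proposed gradient descent on the resulting quotient manifold (PSI-GD) and argued, by comparing upper bounds, that it is faster than Euclidean gradient descent (GD). We determine the size of this acceleration. Let $L$ be the smoothness constant, $\Delta$ the initial loss gap, and $\kappa=\Delta/L$, which can be proportional to the number $m$ of neurons. In $T$ steps PSI-GD reaches squared gradient norm $2L\Delta/T$, and this order is optimal. For GD with the best deterministic adaptive learning rate and weight decay, we prove that the worst-case value is $(1+o(1))\Delta^2/(T\ln\kappa)$ when $T\gg\kappa^2\gg1$ and $m\gg\kappa$. Constant weight decay attains it. For non-increasing learning rates without weight decay, the value is $(1+o(1))\Delta^2/(2T)$. On shorter horizons the two rates are of order $L\Delta/\sqrt{T\ln T}$ and $L\Delta/\sqrt T$. The lower bounds hold for every initialization, including a perfectly balanced one. Thus the manifold gains a factor as large as $\Theta(m/\ln m)$ over every schedule.

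## 1 Introduction

Batch normalization (BN) [Ioffe and Szegedy, 2015] makes the loss positively scale-invariant (PSI) in the weight vector of each neuron. Gradient steps lengthen these vectors, and longer vectors turn more slowly. PSI-GD [Yi, 2021] cancels this effect by multiplying each neuron's gradient by its squared norm. Theorem 2 of that paper bounds the smallest squared gradient norm among $T$ iterates by $2L\Delta/T$.

The same paper concludes that PSI-GD is faster than GD by a bounded factor. It gives no lower bound for GD. It therefore leaves open whether GD is really slower from a balanced initialization, and whether an increasing schedule or weight decay would remove the advantage.

We settle both questions for the smoothness class of that theorem, with the scale-variant parameters held fixed. The table gives the worst-case squared gradient norm when there are sufficiently many neurons, with $\kappa=\Delta/L$.

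| Method | Order for all $T$ | Value for $T\gg\kappa^2\gg1$ |
|---|---|---|
| PSI-GD, or the best deterministic first-order method | $L\Delta/T$ | $\Theta(L\Delta/T)$ |
| GD, best adaptive learning rate and weight decay | $\min\{\frac{\Delta^2}{T\ln\kappa},\frac{L\Delta}{\sqrt{T\ln T}}\}$ | $(1+o(1))\frac{\Delta^2}{T\ln\kappa}$ |
| GD, best non-increasing learning rate | $\min\{\frac{\Delta^2}{T},\frac{L\Delta}{\sqrt T}\}$ | $(1+o(1))\frac{\Delta^2}{2T}$ |

The first row is a routine adaptation of known results. The other two are our contribution. They show that the best width-independent guarantee of the form $L\Delta\,r(T)$ for GD has $r(T)\asymp1/\sqrt{T\ln T}$, against $1/T$ on the manifold. They also show that weight decay gains a factor $\frac12\ln\kappa$ on long horizons, and that no deterministic adaptive rule gains more.

The hard loss resembles the gear train of a clock. Many slow neurons drive a single fast one, whose norm absorbs almost the whole decrease of the loss. A further set of neurons cancels the progress of any schedule that tries to compensate. We prescribe the trajectory step by step and then interpolate it by a smooth loss.

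## 2 Related Works

**PSI property.** Arora et al. [2019] identified GD on PSI losses with a blockwise form of WNGrad [Wu et al., 2018]. They proved an $O(1/T)$ rate whose constant is polynomial in the problem parameters. Our upper bounds refine their argument, which relates the growth of the norms to the decrease of the loss. Li and Arora [2020] showed that weight decay is equivalent to an exponentially increasing learning rate. Li et al. [2022] proved that GD with weight decay attains the standard rate for a single scale-invariant group. By our results, that guarantee cannot extend uniformly to many groups. Graldi et al. [2026] optimize an upper bound over schedules for one group under geodesic convexity.

The tendency of different groups to rotate at equal speeds is studied by Wan et al. [2021] and Kosson et al. [2024]. Mehmeti-Göpel and Wand [2024] analyze the recursion in our Lemma 3, and show that the ratio of speeds tends to one at a constant learning rate. Lemma 3 is a quantitative version for arbitrary schedules.

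**Lower bounds.** Carmon et al. [2020] proved the general bound $\Omega(L\Delta/T)$ in Euclidean space. Building a hard function around a prescribed trajectory is an established technique [Cartis et al., 2010; Drori and Shamir, 2020]. That a function can change along a rough curve by more than its gradient accounts for goes back to Whitney [1935].

Crawshaw and Liu [2025] prove a quadratic dependence on the gap for AdaGrad variants under relaxed smoothness. Jiang et al. [2024] separate AdaGrad from SGD under an $\ell_1$ stationarity criterion. Ma and Chen [2026] and Ye and Liu [2026] give lower bounds for predetermined schedules on convex functions. These results concern other function classes. We know of no earlier lower bound above the order $L\Delta/T$ for optimally tuned GD on the class studied here.

## 3 Background

### 3.1 Problem Set Up

Let $W=(w^1,\dots,w^m)$ with $w^i\in\mathbb R^d\setminus\{0\}$. Write $V=(v^1,\dots,v^m)$ with $v^i=w^i/\|w^i\|$. A loss is PSI if $\mathcal L(W)=\mathcal L(V)$.

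**Definition 1.** Given $W_0$, the class $\mathcal F(L,\Delta)$ consists of the $C^2$ PSI losses with
$$
\max_i\sum_{j=1}^m\sup_V\|\nabla^2_{ij}\mathcal L(V)\|_2\le L,
\qquad \mathcal L(W_0)-\inf\mathcal L\le\Delta .
$$

Here $L$ is the constant $\tilde L$ of Yi [2021, Theorem 2] when there are no scale-variant parameters. As in that theorem, we measure a run by
$$
E_T=\min_{0\le t<T}\|\nabla\mathcal L(V_t)\|^2 .
$$
The gradient is taken at $V_t$ because the gradient at $W_t$ can be made small by rescaling alone.

Put $g^i=\nabla_i\mathcal L(V)$. Scale invariance gives $\nabla_i\mathcal L(W)=g^i/\|w^i\|$, $g^i\perp v^i$, and $\nabla^2_{ii}\mathcal L(V)v^i=-g^i$. In particular $\|g^i\|\le L$. If $X$ has blocks $x^i\perp v^i$, then all block norms on the segment from $V$ to $V+X$ are at least one. Hence
$$
\mathcal L(V+X)\le\mathcal L(V)+\langle\nabla\mathcal L(V),X\rangle+\tfrac L2\|X\|^2. \tag{1}
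$$
Taylor expansion along great circles from a minimizer gives $\sup\mathcal L-\inf\mathcal L\le\pi^2mL/2$. So the relevant range of $\kappa=\Delta/L$ is $\kappa\le\pi^2m/2$.

**Remark 1.** The GD bound in Yi [2021, Theorem 4] assumes a bounded Hessian at all scales. The Hessian of a PSI loss is homogeneous of degree $-2$, so this assumption forces the loss to be independent of $W$. We therefore compare both methods on $\mathcal F(L,\Delta)$.

Throughout, $c$ and $C$ denote positive absolute constants, $\asymp$ hides such constants, and $x_+=\max\{x,0\}$.

### 3.2 Optimization in Euclidean Space

**Definition 2.** A *Euclidean rule* generates
$$
W_{t+1}=\mu_tW_t-\eta_t\nabla\mathcal L(W_t),
$$
where the scalars $\eta_t,\mu_t>0$ are arbitrary deterministic functions of the iterates, values and gradients up to time $t$. The rule is *decaying* if always $\mu_t=1$ and $\eta_{t+1}\le\eta_t$.

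Euclidean rules include all schedules, weight decay, global gradient clipping, normalized GD, AdaGrad-Norm and Polyak steps. Fixed learning-rate multipliers for individual neurons are also covered, since they amount to rescaling $W_0$.

If $g^i_t=-q^i_tu^i_t$ with $q^i_t>0$ and $\|u^i_t\|=1$, a step reads
$$
\tan\theta^i_t=\frac{\eta_tq^i_t}{\mu_t\|w^i_t\|^2},\qquad
v^i_{t+1}=\cos\theta^i_t\,v^i_t+\sin\theta^i_t\,u^i_t,\qquad
\|w^i_{t+1}\|=\frac{\mu_t\|w^i_t\|}{\cos\theta^i_t}. \tag{2}
$$
PSI-GD instead sets $w^i_{t+1}=w^i_t-L^{-1}\|w^i_t\|^2\nabla_i\mathcal L(W_t)$. Summing (1) recovers its guarantee $E_T\le2L\Delta/T$.

We study the minimax value $\inf\sup_{\mathcal L\in\mathcal F(L,\Delta)}E_T$, where the infimum is over $W_0$ and a family of methods. The methods may know $L,\Delta,m$ and $T$. We denote this value by

- $\mathcal E^{\rm all}_T$ for all deterministic first-order methods, with queries $W_0,\dots,W_{T-1}$;
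- $\mathcal E^{\rm GD}_T$ for Euclidean rules;
- $\mathcal E^{\downarrow}_T$ for decaying rules.

Clearly $\mathcal E^{\rm all}_T\le\mathcal E^{\rm GD}_T\le\mathcal E^\downarrow_T$.

## 4 The Gear Train Loss

We use a resisting oracle. It invents values and gradients as the run proceeds, and a loss that reproduces them is built afterwards.

### 4.1 Construction of the Loss

The oracle must announce a direction before it knows the length of the step. The first lemma chooses directions that turn slowly and keep the path from returning close to itself.

**Lemma 1.** Let $0<\ell\le1/5$ and $d\ge T+1$, and let $v_0$ be a unit vector. For $t<T$, one can choose unit vectors $u_t\perp v_t$ that depend only on the past angles $\theta_0,\dots,\theta_{t-1}\in(0,\pi/2)$, where $v_{t+1}=\cos\theta_tv_t+\sin\theta_tu_t$, so that the following hold. For $s<t<T$ and $S=\sum_{k=s}^{t-1}\theta_k$:

(a) $\ell\|u_t-u_s\|\le C\min\{S,\ell\}$;

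(b) if $\|v_t-v_s\|\le1/5$, then $\sum_{k=s}^{t-1}\theta_k^2+S\min\{S,\ell\}\le C\|v_t-v_s\|^2$.

We call such a sequence an *$\ell$-path*. Along these paths, smooth interpolation reduces to conditions on single steps.

**Lemma 2.** Let $(v_t,u_t,\theta_t)$ be an $\ell$-path and $(v'_t,u'_t,\theta'_t)$ an $\ell'$-path. Suppose that real numbers $f_t,f'_t,\phi_t$ satisfy $|\phi_t|\le10$,
$$
|f_t|\le10\ell,\quad |f_{t+1}-f_t|\le10\theta_t,\quad
|f'_t|\le10\ell',\quad |f'_{t+1}-f'_t|\le10\theta'_t,
$$
and
$$
|\phi_{t+1}-\phi_t-f_t\theta_t-f'_t\theta'_t|\le10(\theta_t^2+\theta_t'^2). \tag{3}
$$
Then there is a smooth PSI function $\Psi$ of two neurons with
$$
\Psi(v_t,v'_t)=\phi_t,\qquad \nabla\Psi(v_t,v'_t)=(f_tu_t,f'_tu'_t)\qquad(t<T),
$$
whose gradient and Hessian have norm at most $C$ at all pairs of unit vectors.

Both lemmas are proved in Appendix B.

Fix $n=2^h\ge16$ and $0<\epsilon\le1/5$. Put $c_k=\epsilon2^{-k}$ and $p=c_h=\epsilon/n$. Arrange $3n$ neurons in a rooted tree, and write $\mathrm{pa}(j)$ for the parent of $j$.

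- The *hub* $o$ is the root. It is chosen to have the largest initial norm among the $3n$ neurons, and it follows an $\epsilon$-path.
- The $2n-1$ *gears* form a complete binary tree with levels $0,\dots,h$. The gear at level $0$ is the only child of the hub. Gears follow $\frac15$-paths.
- Each gear at level $h$ has one child, called a *pump*. The $n$ pumps follow $p$-paths.

At time $t$ the oracle announces the normalized gradients $g^j_t=-q^j_tu^j_t$, where
$$
q^o_t=\epsilon,\qquad
q^j_t=\epsilon c_k\frac{\|w^j_t\|^2}{\|w^o_t\|^2}\ \ (\text{gear at level }k),\qquad
q^j_t=p\frac{\|w^j_0\|^2}{\|w^o_0\|^2}\ \ (\text{pump}). \tag{4}
$$
Let $\alpha_t$ be the angle of the hub. By (2), a gear at level $k$ has $\tan\theta^j_t=c_k\tan\alpha_t$. We write $\rho_t$ for the angle at level $h$. By induction, all pumps have the same angle $\beta_t$.

To define the values, attach a *force* $F^j_t$ to the hub and to each gear. Set $F^o_t=1$. For a gear set $F^j_0=1$ and
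$$
F^j_{t+1}=F^j_t+\tfrac12\theta^j_t\big(F^{\mathrm{pa}(j)}_t+q^j_t-F^j_t\big),
\qquad \phi^j_t=2(1-F^j_t). \tag{5}
$$
For a pump set $\phi^j_0=0$ and
$$
\phi^j_{t+1}=\phi^j_t-\big(F^{\mathrm{pa}(j)}_t\rho_t+q^j_t\beta_t-5\beta_t^2\big)_+ . \tag{6}
$$
The announced value is $\sum_{j\ne o}\phi^j_t$. The whole answer at time $t$ depends only on the steps before $t$.

### 4.2 Optimization on the Loss

The next lemma says that no schedule can keep the hub much faster than the pumps.

**Lemma 3.** Let $\xi_t=\tan\beta_t/\tan\alpha_t$. For every sequence $(\eta_t,\mu_t)$,
$$
|\ln\xi_{t+1}|\le|\ln\xi_t|-(\alpha_t-\beta_t)^2 .
$$
Since $\xi_0=1/n$, it follows that $\sum_t(\alpha_t-\beta_t)^2\le\ln n$.

This bounds the total decrease of the loss, as follows.

**Proposition 1.** Let $0<\delta\le1/5$. Put $H=\ln n$ for arbitrary sequences $(\eta_t,\mu_t)$, or $H=2$ if only decaying sequences are allowed. Assume $\ln n\le\delta n$, $n^2\le TH$ and $d\ge T+1$, and take
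$$
\epsilon=\frac{\delta n}{\sqrt{TH}} .
$$
For every $W_0$ and every allowed sequence, the first $T$ answers of the oracle are reproduced by a loss in
$$
\mathcal F\big(C_0/\delta^2,\ (1+14\delta)\delta n\big),
$$
where $C_0\ge1$ is an absolute constant. On this loss, $E_T\ge\epsilon^2$.

The hard losses can be realized as training losses of a BN model, although an artificial one.

**Proposition 2.** Let $\mathcal L\in\mathcal F(L,\Delta)$, $L'>L$ and $\Delta'>\Delta$, and fix finitely many points $V_t$. There is a finite data set $(x_k,y_k)\in\mathbb R^{md}\times\mathbb R$ for which the loss
$$
\frac1N\sum_{k=1}^Ny_k\exp\Big(\sum_{i=1}^m\mathrm{BN}\big(\langle w^i,x^i_k\rangle\big)\Big)
$$
belongs to $\mathcal F(L',\Delta')$ and has the same values and gradients as $\mathcal L$ at all $V_t$. Here BN uses full-batch statistics and has no affine parameters.

The proofs are in Appendix B.

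## 5 How Much Optimization on the PSI Manifold Accelerates Training

### 5.1 Convergence Results

On long horizons we obtain the exact leading constants.

**Theorem 1.** For every $\tau\in(0,1)$ there is $K$ such that, if $\kappa\ge K$, $m\ge K\kappa$, $T\ge K\kappa^2$ and $d\ge2T$, then
$$
(1-\tau)\frac{\Delta^2}{T\ln\kappa}\le\mathcal E^{\rm GD}_T\le(1+\tau)\frac{\Delta^2}{T\ln\kappa},
\qquad
(1-\tau)\frac{\Delta^2}{2T}\le\mathcal E^{\downarrow}_T\le(1+\tau)\frac{\Delta^2}{2T}.
$$

Up to absolute constants, all horizons are covered.

**Theorem 2.** If $\kappa\ge2$, $T\ge2$, $m\ge3\cdot10^4\kappa$ and $d\ge2T$, then
$$
\mathcal E^{\rm all}_T\asymp\frac{L\Delta}T,\qquad
\mathcal E^{\rm GD}_T\asymp\frac{L\Delta}T\min\Big\{\frac\kappa{\ln\kappa},\sqrt{\frac T{\ln T}}\Big\},\qquad
\mathcal E^{\downarrow}_T\asymp\frac{L\Delta}T\min\{\kappa,\sqrt T\}.
$$

In both theorems the lower bounds hold for every $W_0$. For large $m$, taking $\kappa=m/(3\cdot10^4)$ and $T\ge m^2$ gives an acceleration of order $m/\ln m$ over the best Euclidean rule, and of order $m$ over the best decaying rule.

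The upper bounds need only a constant learning rate and constant weight decay. They follow from the next lemma, which holds for all $m$ and $d$.

**Lemma 4.** Let $\Lambda\ge0$ and $b>0$ satisfy $a:=Le^\Lambda/b\le1$, and put $\Delta'=\Delta/(1-a/2)$. Start from unit norms and use $\mu_t=\mu=(1+\Lambda/T)^{-1/2}$ and $\eta_t=\mu/b$. On every loss in $\mathcal F(L,\Delta)$,
$$
TE_T\le
\begin{cases}
\Delta'\min\big\{b+\Delta'/2,\ \sqrt{b^2+3L^2T}\big\},&\Lambda=0,\\[4pt]
\Delta'\min\big\{(b+\Delta')(\tfrac1\Lambda+\tfrac1T),\ \sqrt{b^2+3L^2T/\Lambda}\big\},&\Lambda>0.
\end{cases}
$$

The lemma and the theorems are proved in Appendix C.

### 5.2 Why Schedules Recover Only a Logarithm

We describe the mechanism informally. At a constant learning rate, the inverse effective rate $\|w^i\|^2/\eta$ of a neuron grows by the first-order decrease in loss that this neuron produces. A single sphere can hold only $O(L)$ of the gap. The gears, however, pass the gap of $n$ spheres through the hub. Its effective rate falls to about $1/\Delta$, whereas PSI-GD keeps it at $1/L$.

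Raising the learning rate speeds up the hub, but also the pumps. By (6), their second-order terms cancel the decrease once they move fast enough. The rule profits mainly from the difference $\alpha_t-\beta_t$. By Lemma 3, this profit is at most about $\epsilon\sqrt{T\ln n}$. Equating it with the gap gives Theorem 1.

**Remark 2.** No comparable factor appears in the standard $T^{-1/2}$ guarantee for bounded stochastic gradients. Suppose that the normalized stochastic gradients are unbiased, tangent, and of norm at most $\sigma$ in each block. Start SGD from unit norms with $\eta=\sqrt{2\Delta/(mL\sigma^2T)}$. Then $\|w^i_t\|^2\le1+\eta^2\sigma^2T=1+2\kappa/m$, and (1) gives
$$
\min_{t<T}\mathbb E\|\nabla\mathcal L(V_t)\|^2\le(1+2\kappa/m)\sqrt{2mL\Delta\sigma^2/T}.
$$
The same calculation for PSI-SGD removes only the first factor, which is at most $1+\pi^2$ in the relevant range of $\kappa$.

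## 6 Conclusion

We determined the worst-case rate of Euclidean GD on smooth PSI losses over all deterministic rules for the learning rate and weight decay. PSI-GD is optimal up to a constant, and its advantage over these rules can grow almost linearly with the number of neurons.

As is usual with resisting oracles, the hard loss depends on the rule, and its dimension grows with $T$. Our lower bounds for GD do not cover momentum, randomized learning rates, or line searches that evaluate trial points.

## Appendix A: Related Results

We use two published results.

**Fact 1** (Wells [1973]; Azagra et al. [2018, Theorem 3.4]). Let $A$ be a subset of a Hilbert space, and let $\phi$ and $G$ be a scalar and a vector function on $A$. Suppose that for all $z,z'\in A$,
$$
\|G(z')-G(z)\|\le M\|z'-z\|,\qquad
|\phi(z')-\phi(z)-\langle G(z),z'-z\rangle|\le M\|z'-z\|^2 .
$$
Then there is a function $J$ on the whole space, with $5M$-Lipschitz gradient, such that $J=\phi$ and $\nabla J=G$ on $A$.

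The cited theorem gives a $K$-Lipschitz gradient under the condition
$$
\phi(z')-\phi(z)\le\tfrac12\langle G(z)+G(z'),z'-z\rangle+\tfrac K4\|z'-z\|^2-\tfrac1{4K}\|G(z')-G(z)\|^2.
$$
Our hypotheses imply this condition with $K=5M$.

**Fact 2** (Carmon et al. [2020], in the form of Arjevani et al. [2023, Lemma 2]). There is a smooth function $Z:\mathbb R^T\to\mathbb R$ with the following properties.

1. $Z(0)-\inf Z\le12T$, $\|\nabla^2Z\|_2\le152$ and $\|\nabla Z\|_\infty\le23$.
2. If $x$ is supported on the first $t$ coordinates, then $\nabla Z(x)$ is supported on the first $t+1$.
3. If $x_T=0$, then some $j$ has $|x_j|\le1$ and $|\partial_jZ(x)|>1$.

We also use an elementary estimate. For $\alpha,\theta\in(0,\pi/2)$ and $0<r\le1$,
$$
\tan\theta=r\tan\alpha\quad\Longrightarrow\quad r\alpha\le\theta\le r\alpha+\alpha^2. \tag{7}
$$
The lower bound follows from the convexity of $\tan$. For the upper bound, use $\theta\le\tan\theta$ and $\tan\alpha\le\alpha+\alpha^2$ when $\alpha\le1$, and $\theta\le\alpha\le\alpha^2$ otherwise.

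## Appendix B: Proofs in Section 4

### B.1 Proof of Lemma 1

We first work in a Hilbert space with orthonormal basis $e_{-1},e_0,e_1,\dots$ and take $v_0=e_{-1}$. For an integer $k\ge0$ and $0\le x<1$, define
$$
\Gamma(k+x)=\cos(\pi x/2)\,e_k+\sin(\pi x/2)\,e_{k+1}.
$$
This curve is $\frac\pi2$-Lipschitz, has unit norm and has nonnegative coordinates. Set
$$
\sigma_t=\frac1\ell\sum_{k<t}\theta_k,\qquad
\Gamma_t=\Gamma(\sigma_t),\qquad
\psi_t=\arcsin\langle\Gamma_t,v_t\rangle,\qquad
u_t=\frac{\Gamma_t-\sin\psi_t\,v_t}{\cos\psi_t}.
$$
Then
$$
v_{t+1}=a_tv_t+b_t\Gamma_t,\qquad
a_t=\frac{\cos(\theta_t+\psi_t)}{\cos\psi_t},\qquad
b_t=\frac{\sin\theta_t}{\cos\psi_t}. \tag{8}
$$
Let $\Pi_t$ be the orthogonal projection onto the coordinates $j\ge\lfloor\sigma_t\rfloor$.

*Claim: $\Pi_tv_t$ has nonnegative coordinates and norm at most $1/2$.* Since $\Pi_t\Gamma_t=\Gamma_t$, the claim gives $0\le\psi_t\le\pi/6$. In particular, $u_t$ is well defined.

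We prove the claim by induction on $t$. Let $s\le t$ be the least index with $\sigma_s>\sigma_t-2$. The vector $v_s$ is a combination of $e_{-1}$ and vectors $\Gamma_k$ with $\sigma_k\le\sigma_t-2$. Hence $\Pi_tv_s=0$. The angles with $s\le k<t$ sum to less than $2\ell\le2/5$. By the induction hypothesis, these steps have $0<a_k\le1$ and $0\le b_k\le2\theta_k/\sqrt3$. By (8), $\Pi_tv_t$ is a nonnegative combination of the vectors $\Pi_t\Gamma_k$, with total weight at most $4/(5\sqrt3)<1/2$. This proves the claim.

*Part (a).* Since $\cos\psi_k\ge\sqrt3/2$ for all $k$,
$$
\|u_t-u_s\|\le C\big(\|\Gamma_t-\Gamma_s\|+\|v_t-v_s\|\big)\le CS/\ell .
$$
Also $\|u_t-u_s\|\le2$. Together these give (a).

*Part (b).* Let $D=\|v_t-v_s\|\le1/5$. By (8), $v_t=Pv_s+z$, where
$$
P=\prod_{k=s}^{t-1}a_k,\qquad z=\sum_{k=s}^{t-1}b_k\Big(\prod_{k<i<t}a_i\Big)\Gamma_k .
$$
We have $\Pi_sz=z$ and $\|(I-\Pi_s)v_s\|\ge\sqrt3/2$. Applying $I-\Pi_s$ to $v_t-v_s$ therefore gives $|1-P|\le2D$. Hence $P\ge3/5$ and $\|z\|\le D+|1-P|\le3D$.

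Every $a_k$ lies in $(-1/\sqrt3,1]$, and $1/\sqrt3<3/5$. So all factors of $P$ are positive, and every partial product is at least $3/5$. As $b_k\ge2\theta_k/\pi$, the coefficient of $\Gamma_k$ in $z$ is at least $\theta_k/3$. All coordinates are nonnegative, so $y=\sum_{k=s}^{t-1}\theta_k\Gamma_k$ satisfies $\|y\|\le3\|z\|\le9D$.

The $\Gamma_k$ have nonnegative inner products, which gives $\|y\|^2\ge\sum_{k=s}^{t-1}\theta_k^2$. Moreover $\|y\|_1\ge S$, and $y$ has at most $S/\ell+3$ nonzero coordinates. Thus
$$
\|y\|^2\ge\frac{S^2}{S/\ell+3}\ge\frac14S\min\{S,\ell\}.
$$
This proves (b).

Finally, all vectors in the statement lie in the span of $v_0,u_0,\dots,u_{T-1}$. Applying Gram–Schmidt as these vectors appear transfers the construction isometrically to $\mathbb R^d$, with the prescribed $v_0$ and without using future angles. ∎

### B.2 Proof of Lemma 2

Put $z_t=(v_t,v'_t)$ and $G_t=(f_tu_t,f'_tu'_t)$. We verify the hypotheses of Fact 1 with an absolute constant $M$. Fix $s<t$. If $\|z_t-z_s\|>1/5$, the hypotheses hold because all the data are bounded. Otherwise Lemma 1(b) applies to both paths.

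Consider the first path, and let $R=\min\{S,\ell\}$. Lemma 1(a) and the assumptions on $f$ give
$$
\|f_ku_k-f_iu_i\|\le CR\qquad(s\le i,k\le t).
$$
Since $R^2\le RS\le C\|v_t-v_s\|^2$, this yields the Lipschitz condition for the first component of $G$.

Next, $\langle f_ku_k,v_{k+1}-v_k\rangle=f_k\sin\theta_k$ and $\|v_{k+1}-v_k\|\le\theta_k$. For $i\in\{s,t\}$ it follows that
$$
\Big|\sum_{k=s}^{t-1}f_k\theta_k-\langle f_iu_i,v_t-v_s\rangle\Big|
\le C\Big(\sum_{k=s}^{t-1}\theta_k^2+RS\Big)\le C\|v_t-v_s\|^2 .
$$
The same estimates hold for the second path. Summing (3) and using Lemma 1(b) again gives
$$
|\phi_t-\phi_s-\langle G_i,z_t-z_s\rangle|\le C\|z_t-z_s\|^2\qquad(i\in\{s,t\}).
$$
The points $z_t$ are distinct by Lemma 1(b). Fact 1 now provides an interpolant $J$ with $C$-Lipschitz gradient.

Mollify $J$. The result is smooth and obeys the same bound on its Hessian. Its errors in value and gradient at the finitely many $z_t$ tend to zero with the mollification radius. Cancel these errors by adding affine functions multiplied by fixed smooth cutoffs, which have disjoint supports and equal one near the $z_t$. For a small radius, the correction has Hessian norm at most one.

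The corrected function $\tilde J$ has gradient norm at most $C$ at $z_0$, and hence on the whole product of the two spheres. By the chain rule, $\Psi(w,w')=\tilde J(w/\|w\|,w'/\|w'\|)$ has the required bounds. Its gradient at $z_t$ is $G_t$, because $G_t$ is tangent to the spheres. ∎

### B.3 Proof of Lemma 3

The gradient magnitudes of the hub and the pumps are constant in time. Hence (2) gives $\xi_{t+1}=\xi_t\cos^2\beta_t/\cos^2\alpha_t$. Put
$$
P=\ln\frac{\sin\alpha_t}{\sin\beta_t}=\int_{\beta_t}^{\alpha_t}\cot x\,dx,\qquad
Q=\ln\frac{\cos\beta_t}{\cos\alpha_t}=\int_{\beta_t}^{\alpha_t}\tan x\,dx .
$$
Then $\ln\xi_t=-(P+Q)$ and $\ln\xi_{t+1}=Q-P$. The numbers $P$ and $Q$ have the same sign, so
$$
|\ln\xi_t|-|\ln\xi_{t+1}|=2\min\{|P|,|Q|\}.
$$
Since $\tan x\ge x$ and $\cot x\ge\pi/2-x$, both $|P|$ and $|Q|$ are at least $(\alpha_t-\beta_t)^2/2$. ∎

### B.4 Proof of Proposition 1

The assumptions and $H\ge2$ give
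$$
\epsilon\le\delta,\qquad \epsilon\ln n\le\delta^2n,\qquad
\frac{nTp^2}4=\frac{\epsilon^2T}{4n}\le\frac{\delta^2n}8. \tag{9}
$$

**Step 1: the forces.** Let $j$ be a gear at level $k$. The choice of the hub gives $q^j_0\le\epsilon c_k=\epsilon^22^{-k}$. By (2) and (4),
$$
q^j_{t+1}=q^j_t\frac{\cos^2\alpha_t}{\cos^2\theta^j_t}=q^j_t\big(1-(1-c_k^2)\sin^2\alpha_t\big).
$$
Using $c_k\alpha_t\le\theta^j_t$ from (7), and $\epsilon\alpha_t\le1$, we get
$$
0\le q^j_t-q^j_{t+1}\le\epsilon c_k\alpha_t^2\le\theta^j_t. \tag{10}
$$
Since $\theta^j_t/2<1$, equation (5) expresses $F^j_{t+1}$ as a convex combination of $F^j_t$ and $F^{\mathrm{pa}(j)}_t+q^j_t$. Induction gives $1\le F^j_t\le1+\epsilon^2(2-2^{-k})$. Consequently
$$
1\le F^j_t\le1+2\epsilon^2,\qquad |F^j_{t+1}-F^j_t|\le\theta^j_t,\qquad -4\epsilon^2\le\phi^j_t\le0. \tag{11}
$$

**Step 2: the total decrease.** Put $d_t=(\rho_t-2\beta_t^2)_+$. We claim that
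$$
n\sum_{t<T}d_t\le(1+4\delta)\delta n. \tag{12}
$$
Let $r_t=p/\xi_t$. Lemma 3 gives $r_t\le pe^{|\ln\xi_t|}\le\epsilon$. Since $\tan\rho_t=r_t\tan\beta_t$, estimate (7) yields
$$
d_t\le(r_t\beta_t-\beta_t^2)_+\le r_t^2/4. \tag{13}
$$

*Arbitrary sequences.* First consider the steps with $\alpha_t>1$ and $d_t>0$. By (13) they have $\beta_t<\epsilon\le1/5$. By Lemma 3, each of them decreases $|\ln\xi_t|$ by more than $1/2$, and no step increases it. At the $k$-th such step, counted from zero, we therefore have $r_t\le\epsilon e^{-k/2}$. By (13), these steps contribute at most $\epsilon^2$ to $\sum_t d_t$.

If $\alpha_t\le1$, then $\rho_t\le p\tan\alpha_t\le p\alpha_t+p\alpha_t^2$. Use $\alpha_t^2\le2(\alpha_t-\beta_t)^2+2\beta_t^2$, $2p\le1$ and $p\beta_t-\beta_t^2\le p^2/4$ to obtain
$$
d_t\le p|\alpha_t-\beta_t|+2p(\alpha_t-\beta_t)^2+p^2/4 .
$$
Lemma 3 and the Cauchy–Schwarz inequality now give
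$$
n\sum_{t<T}d_t\le\epsilon\sqrt{T\ln n}+2\epsilon\ln n+\frac{nTp^2}4+n\epsilon^2 .
$$
The first term equals $\delta n$, so (9) implies (12).

*Decaying sequences.* By (2), $\tan\alpha_{t+1}\le\tan\alpha_t\cos^2\alpha_t$. Thus
$$
\cot^2\alpha_{t+1}\ge(\cot\alpha_t+\tan\alpha_t)^2\ge\cot^2\alpha_t+2 .
$$
For $t\ge1$ this gives $d_t\le\rho_t\le p\tan\alpha_t\le p/\sqrt{2t}$. By (13), $d_0\le\epsilon^2/4$. Hence $n\sum_{t<T}d_t\le\epsilon\sqrt{2T}+n\epsilon^2/4$. The first term again equals $\delta n$, and (12) follows.

For a pump, $q^j_t\le p$. By (11), its decrement in (6) is at most
$$
(1+2\epsilon^2)d_t+(p\beta_t-\beta_t^2)_+\le(1+2\delta^2)d_t+p^2/4 .
$$
By (9), (12) and $\delta\le1/5$, each pump therefore has
$$
-(1+5\delta)\delta\le\phi^j_t\le0. \tag{14}
$$
The gears together contribute at least $-8\delta^2n$. So all announced values lie in $[-B,0]$, where $B=(1+13\delta)\delta n$, and the initial value is zero.

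**Step 3: one function for each edge.** For $j\ne o$, apply Lemma 2 to the paths of $i=\mathrm{pa}(j)$ and $j$, with values $\phi^j_t$.

If $j$ is a gear, let $r=\epsilon$ when $i$ is the hub, and $r=1/2$ otherwise. Then $\tan\theta^j_t=r\tan\theta^i_t$. Take
$$
f_t=-rF^i_t,\qquad f'_t=F^j_t-q^j_t .
$$
By (5),
$$
\phi^j_{t+1}-\phi^j_t-f_t\theta^i_t-f'_t\theta^j_t=-F^i_t(\theta^j_t-r\theta^i_t).
$$
By (7), this has absolute value at most $2(\theta^i_t)^2$.

If $j$ is a pump, take $f_t=-F^i_t$ and $f'_t=-q^j_t$. By (6), the residual in (3) lies in $[0,5\beta_t^2]$.

The remaining hypotheses of Lemma 2 follow from (10), (11) and (14). Indeed, on the hub and the pumps the coefficients are constant in time, and are bounded by the path parameters $\epsilon$ and $p$. On a gear they are bounded by $2$ and change by at most twice its angle.

Let $\Psi_j$ be the resulting functions, and put
$$
\mathcal L_0(W)=\sum_{j\ne o}\Psi_j(w^{\mathrm{pa}(j)},w^j).
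$$
At $V_t$, a gear receives the gradient $(F^j_t-q^j_t)u^j_t$ from the edge to its parent, and a total of $-F^j_tu^j_t$ from the edges to its children. The hub receives $-\epsilon u^o_t$, and a pump receives $-q^j_tu^j_t$. So $\mathcal L_0$ reproduces all answers.

Each neuron lies on at most three edges. Hence the block gradients of $\mathcal L_0$ at normalized points, and its row sums in Definition 1, are at most $C$.

**Step 4: the global gap.** Away from the trajectory, $\mathcal L_0$ may fall far below $-B$. Choose a smooth function $\Phi:\mathbb R\to\mathbb R$ with
$$
\Phi(x)=x\ \text{ for }x\ge-B,\qquad \Phi\ge-B-\delta^2n,\qquad 0\le\Phi'\le1,\qquad |\Phi''|\le\frac2{\delta^2n}.
$$
The loss $\mathcal L=\Phi\circ\mathcal L_0$ gives the same answers, and its gap is at most $(1+14\delta)\delta n$. Its Hessian blocks are
$$
\nabla^2_{ij}\mathcal L=\Phi'\,\nabla^2_{ij}\mathcal L_0+\Phi''\,\nabla_i\mathcal L_0\,(\nabla_j\mathcal L_0)^\top .
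$$
Every row sum is thus at most $C+3n\cdot2C^2/(\delta^2n)\le C_0/\delta^2$. The gradient of the hub alone gives $E_T\ge\epsilon^2$. ∎

### B.5 Proof of Proposition 2

Finite sums $\sum_k\lambda_ke^{\langle x_k,V\rangle}$ are dense in the $C^2$ functions on the product of spheres. Indeed, polynomials are dense, and each monomial is a $C^2$ limit of difference quotients of $e^{\langle x,V\rangle}$ in $x$ at $x=0$.

Recording values and tangential gradients at the $V_t$ is a continuous linear map of finite rank. A dense subspace has the same image under this map as the whole space. So the errors at the $V_t$ can be cancelled by adding a small exponential sum. We obtain a sum with the correct values and gradients that is arbitrarily close to $\mathcal L$ in $C^2$. In particular, we can take it in $\mathcal F(L',\Delta')$.

Let $x_1,\dots,x_r$ be its exponents. For a large integer $N$, write
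$$
NI-2\sum_{k\le r}x_kx_k^\top=2\sum_{l\le md}z_lz_l^\top .
$$
Take the inputs $\pm x_k$ and $\pm z_l$, padded with zeros to $N$ points. They have mean zero and identity covariance, so $\mathrm{BN}(\langle w^i,x^i\rangle)=\langle v^i,x^i\rangle$. Give $x_k$ the label $N\lambda_k$, and give all added points the label zero. The training loss is then the chosen sum. ∎

## Appendix C: Proofs in Section 5

### C.1 Proof of Lemma 4

Let $b^i_t=b\|w^i_t\|^2$. Then $v^i_{t+1}$ is a positive multiple of $v^i_t-g^i_t/b^i_t$, and
$$
b^i_{t+1}=\mu^2\big(b^i_t+\|g^i_t\|^2/b^i_t\big). \tag{15}
$$
In particular, $b^i_t\ge\mu^{2T}b\ge e^{-\Lambda}b=L/a$ for $t\le T$. Put $s_t=\sum_i\|g^i_t\|^2/b^i_t$. By (1), step $t$ decreases the loss by at least $(1-a/2)s_t$. Therefore $\sum_{t<T}s_t\le\Delta'$.

Define $B_0=b$ and $B_{t+1}=\mu^2(B_t+s_t)$. By (15), $b^i_t\le B_t$ for all $i$. Hence $E_T\le B_ts_t$ for all $t<T$.

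If $\Lambda=0$, then $B_{t+1}^2\ge B_t^2+2E_T$ and $B_T\le b+\Delta'$. This gives $TE_T\le\Delta'(b+\Delta'/2)$.

If $\Lambda>0$, then
$$
\sum_{t<T}B_t\le\frac{b+\Delta'}{1-\mu^2}=(b+\Delta')\Big(1+\frac T\Lambda\Big).
$$
By Cauchy–Schwarz, $T^2E_T\le(\sum_tB_t)(\sum_ts_t)$, which gives the first entry of the minimum.

For the second entries, use $\|g^i_t\|\le L\le b^i_t$ in (15) to get $(b^i_{t+1})^2\le\mu^2((b^i_t)^2+3L^2)$. So $(b^i_t)^2$ is at most $b^2+3L^2T$ when $\Lambda=0$, and at most $b^2+3L^2T/\Lambda$ when $\Lambda>0$. Finally, $TE_T\le\Delta'\max_{i,\,t<T}b^i_t$. ∎

### C.2 Proof of Theorem 1

*Upper bounds.* Here $o(1)$ refers to $\kappa\to\infty$ with $T\ge\kappa^2$. In Lemma 4 take $\Lambda=0$ and $b=\sqrt{L\Delta}$. Then $a=\kappa^{-1/2}$, and $TE_T\le(1+o(1))\Delta^2/2$.

Next take $b=\Delta/\ln\kappa$ and $\Lambda=\ln\kappa-2\ln\ln\kappa$. Then $a=1/\ln\kappa$, and $TE_T\le(1+o(1))\Delta^2/\ln\kappa$.

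*Lower bounds.* Fix a rule and $W_0$. Choose $\delta\le1/5$ with $(1+14\delta)^{-2}\ge1-\tau/2$. Let $n$ be the least power of two with $n\ge C_0\kappa/\delta^3$. If $K$ is large enough in terms of $\tau$, then
$$
n\ge16,\qquad \ln n\le\delta n,\qquad n^2\le T,\qquad 3n\le m,\qquad \frac{\ln\kappa}{\ln n}\ge1-\frac\tau2 .
$$
Run the oracle on $3n$ neurons, with zero gradient on the others. Multiply its answers by
$$
\lambda=\frac{\Delta}{(1+14\delta)\delta n}.
$$
The unscaled oracle then faces the sequence $(\lambda\eta_t,\mu_t)$, which is decaying whenever the rule is.

By Proposition 1, the scaled answers are reproduced by a loss with gap at most $\Delta$ and smoothness at most $\lambda C_0/\delta^2\le L$. The rule is deterministic, so it generates the same iterates on this loss. Therefore
$$
E_T\ge\lambda^2\epsilon^2=\frac{\Delta^2}{(1+14\delta)^2TH}.
$$
The choices $H=\ln n$ and $H=2$ give the two claims. ∎

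### C.3 Proof of Theorem 2

*All first-order methods.* PSI-GD gives the upper bound. For the lower bound we move the construction of Carmon et al. [2020] to the spheres. With $Z$ from Fact 2, let
$$
\sigma^2=\frac{154\kappa}{12mT},\qquad
\mathcal L(W)=\frac L{154}\sum_{i=1}^m\sigma^2Z(U_i^\top v^i/\sigma),
$$
where each $U_i\in\mathbb R^{d\times T}$ has orthonormal columns. After the query $W_t$, choose column $t+1$ of $U_i$ orthogonal to its earlier columns and to $w^i_0,\dots,w^i_t$. This is possible because $d\ge2T$. Then $U_i^\top v^i_t$ is supported on the first $t$ coordinates. By Fact 2, each answer involves only columns that have already been chosen. Also $U_i^\top v^i_0=0$, so the gap is at most $\Delta$.

Let $\bar g$ be the Euclidean gradient of $v\mapsto\sigma^2Z(U_i^\top v/\sigma)$. The assumption on $m$ gives $\|\bar g\|\le23\sigma\sqrt T\le1/2$. After composition with normalization, the Hessian at a unit vector has norm at most $152+3\|\bar g\|\le154$. Thus $\mathcal L\in\mathcal F(L,\Delta)$.

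At each of the first $T$ queries, Fact 2 provides a column $u$ of $U_i$ with $|\langle v^i,u\rangle|\le\sigma$ and $|\langle\bar g,u\rangle|>\sigma$. So the tangential gradient $\bar g-\langle\bar g,v^i\rangle v^i$ has norm at least $\sigma/2$. Summing over the neurons gives
$$
E_T\ge\Big(\frac L{154}\Big)^2\frac{m\sigma^2}4=\frac{L\Delta}{7392\,T}. \tag{16}
$$

*Upper bounds for GD.* Apply Lemma 4 with the following choices, all of which have $a=1$.

- For $(b,\Lambda)=(L,0)$, we get $TE_T\le2\Delta\min\{L+\Delta,\,2L\sqrt T\}$.
- For $(b,\Lambda)=(LT^{1/4},\frac14\ln T)$, we get $TE_T\le8L\Delta\sqrt{T/\ln T}$.
- For $(b,\Lambda)=(\Delta,\ln\kappa)$, we get $TE_T\le12\Delta^2/\ln\kappa$ when $T\ge\ln\kappa$.

The first choice handles decaying rules. If $T<\ln\kappa$, then $\sqrt{T/\ln T}\le C\kappa/\ln\kappa$. Hence the last two choices cover all cases for Euclidean rules.

*Lower bounds for GD.* Put $s=\min\{\kappa,\frac12\sqrt{T\ln T}\}$ for Euclidean rules, and $s=\min\{\kappa,\sqrt T\}$ for decaying rules. If $s<16$, the minimum in the theorem is bounded by an absolute constant, and (16) suffices.

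Otherwise let $n\ge16$ be the largest power of two not exceeding $s$, and let $\delta=1/5$. Then $\ln n\le\delta n$. The condition $n^2\le TH$ is clear if $n\le\sqrt T$. In the remaining case $H=\ln n\ge\frac12\ln T$, while $n^2\le\frac14T\ln T$, so it holds as well.

Take $k=\lfloor\kappa/n\rfloor\ge\kappa/(2n)$ disjoint groups of $3n$ neurons. Run a separate copy of the oracle on each group, with answers multiplied by $\lambda=L/(25C_0)$, and add the values. Proposition 1 holds for every allowed sequence of steps, so it applies to each copy.

The sum of the $k$ resulting losses has smoothness at most $L$, because the groups are disjoint. Its gap is at most $k\lambda n\le\Delta$. The $k$ hubs give
$$
E_T\ge k\lambda^2\frac{n^2}{25TH}\ge c\,\frac{L\Delta}T\cdot\frac nH .
$$
For decaying rules, $n/H\ge s/4$. For Euclidean rules,
$$
\frac nH\ge\frac s{2\ln s}\ge\frac14\min\Big\{\frac\kappa{\ln\kappa},\sqrt{\frac T{\ln T}}\Big\}.
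$$
These are the claimed lower bounds. ∎
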